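\documentclass[10pt,conference]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Analysis of Algebraic Soft Decoding of Reed-Solomon Codes
with Infinite Cost over Binary Symmetric and Erasure Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give short proofs of the theorems of Jiang and Narayanan on
algebraic soft decoding (ASD) of Reed-Solomon (RS) codes over the binary
symmetric channel (BSC) and erasure channels. As in their work, the cost is
infinite, multiplicities are assigned without using the structure of the code,
and the decoding region is the one defined by the Koetter-Vardy sufficient
condition. Each radius follows by summing one linear inequality over the
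symbols, and its optimality follows from one use of the Cauchy-Schwarz
inequality. Their BSC theorem assumes a multiplicity coefficient of at most
$1/2$. A separate rounding argument gives the exact optimal BSC radius for every
$(N,K)$ code over $GF(2^m)$ with $N<2^m(K-1)$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The symbols of a Reed-Solomon (RS) code are usually sent as groups of bits. A
symbol with one flipped or erased bit still says a great deal about what was
sent, and a hard decision decoder discards this information. Algebraic soft
decoding (ASD) \cite{gs,kv} keeps it by giving multiplicities to several
candidates in each position, according to a multiplicity assignment strategy
(MAS).

Jiang and Narayanan \cite{jn} found the optimal MAS with infinite cost, and its
decoding radius, for erasure channels and the binary symmetric channel (BSC)
over a wide range of rates. For the BSC, both \cite{jn} and its journal version
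\cite{jn2} restrict attention to symmetric assignments, solve an auxiliary
channel by optimizing the multiplicity coefficient, and return to the BSC by
rearranging error patterns. For erasures they use a Lagrange multiplier and
another rearrangement. A similar BSC derivation is due to Justesen
\cite{justesen}. The radii can also be obtained from the theory of additive
costs of Koetter and Vardy \cite{kvadd,koetter}. There, the max-min problem is
reduced to finding the admissible error distribution of least Euclidean norm,
and solving this convex program gives multiplicities that are truncated linear
functions of the cost. For \cite{justesen,kvadd,koetter} we rely on the accounts
in \cite{jn2}, \cite[Theorem~2]{db} and \cite[Section~3.3]{mp}.

In this paper, we prove all three theorems of \cite{jn}, in the same model, by
direct verification. For the main one, on the BSC (Theorem~\ref{thm:bsc}), we
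bound the multiplicity of a symbol by a linear function of its number of errors,
which treats all error patterns at once. We then exhibit one random error
pattern that defeats every MAS just beyond the radius. No symmetry reduction,
rearrangement, minimax theorem or optimization is needed, and the only lemma
used is the one-line Lemma~\ref{lem:cs}. The radii and the multiplicities are
not new, and the idea of matching the multiplicities to an error distribution
belongs to \cite{kv,kvadd}. Our contribution is the short verification. Since it
works with actual patterns of length $N$ instead of real frequency vectors, it
is exact at finite length. Theorem~\ref{thm:all}, which the other results do not
use, extends this exactness to lower rates.

\section{Analysis of ASD over the BEC}
\label{sec:bec}

We set up the model for all the channels and then turn to the binary erasure
channel (BEC).

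Consider an $(N,K)$ RS code over $GF(2^m)$ with $2\le K\le N$, and put $k=K-1$.
(The hypotheses of the theorems in \cite{jn} exclude $K=1$.) A codeword has
symbols $c_j=f(\gamma_j)$, where $\deg f\le k$ and $\gamma_1,\dots,\gamma_N$ are
distinct. Symbols are identified with $m$-bit vectors through a fixed basis, and
$|x|$ is the Hamming weight of $x$. Let $y$ be the received word with any erased
bits set to zero, and call $z=c-y$ the \emph{pattern}.

A MAS is a nonzero array $M$ of real numbers $M_j(x)\ge0$. It gives multiplicity
$M_j(x)$ to the candidate $y_j+x$ in position $j$. The array may depend on the
locations of the erasures, but not on the values of the received bits. This
includes the assignments considered in \cite{jn}, and no symmetry is assumed.
The score, and the cost in the infinite cost limit, are
\[
S=\sum_j M_j(z_j),\qquad
C=\tfrac12\|M\|^2=\tfrac12\sum_{j,x}M_j(x)^2 .
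\]
The decoding region is defined in \cite{jn} by the condition $S\ge\sqrt{2kC}$,
that is,
\begin{equation}
\label{eq:cond}
S\ge\sqrt{k}\,\|M\| .
\end{equation}
We say that $M$ \emph{certifies} $z$ if (\ref{eq:cond}) holds, and that it does
so \emph{strictly} if the inequality is strict. Both notions are unchanged when
$M$ is scaled. A set of erasures is certified if (\ref{eq:cond}) holds for all
values of the erased bits. The \emph{radius} is the largest number of errors or
erasures up to which every case is certified. All optimality statements below
refer to (\ref{eq:cond}), as they do in \cite{jn}.

For completeness, we first connect (\ref{eq:cond}) to the decoder by the
standard argument of \cite{gs,kv}. Given integer multiplicities, ASD finds a
nonzero $Q(X,Y)$ of least $(1,k)$-weighted degree that vanishes to at least the
assigned order at each point $(\gamma_j,y_j+x)$. It then lists all $f$ of degree
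at most $k$ with $Q(X,f(X))=0$.

\begin{lem}
\label{lem:decoder}
If $M$ certifies $z$ strictly, then ASD with multiplicities
$\lfloor sM_j(x)\rfloor$ lists the transmitted codeword for all large $s$.
\end{lem}
\begin{proof}
These multiplicities have score $S'=sS+O(1)$. A zero of order $\mu$ imposes
$\mu(\mu+1)/2$ linear conditions, so there are $s^2\|M\|^2/2+O(s)$ conditions in
all. There are at least $S'^2/(2k)$ monomials $X^pY^q$ with $p+kq<S'$, because
the unit squares with lower left corners $(p,q)$ cover a triangle of that area.
Since $S^2>k\|M\|^2$, the monomials outnumber the conditions for large $s$, and
so $Q$ has weighted degree less than $S'$. For the transmitted $f$, the
polynomial $Q(X,f(X))$ then has degree less than $S'$ and at least $S'$ zeros,
counted with multiplicity. Hence it is zero.
\end{proof}

The next lemma gives all of our converse statements.

\begin{lem}
\label{lem:cs}
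Let $z$ be a random pattern and let $\Pi_j(x)=\Pr(z_j=x)$. If $M$ certifies
every outcome of $z$, then $\|\Pi\|^2\ge k$. If moreover $\|\Pi\|^2=k$, then $M$
is a positive multiple of $\Pi$.
\end{lem}
\begin{proof}
Average (\ref{eq:cond}) and use the Cauchy-Schwarz inequality, with its case of
equality:
\[
\sqrt{k}\,\|M\|\le\E S=\langle M,\Pi\rangle\le\|M\|\,\|\Pi\|. \qedhere
\]
\end{proof}

Suppose now that symbol $j$ has $i_j$ erased bits. The proportional MAS (PMAS)
gives multiplicity $2^{-i_j}$ to each of the $2^{i_j}$ candidates that agree
with the received bits, and zero to the rest. As in \cite{jn}, put
$\eta=\sum_j2^{-i_j}$.

\begin{lem}
\label{lem:pmas}
If $\eta\ge k$, then PMAS certifies the erasures, strictly when $\eta>k$. If
$\eta<k$, then no MAS certifies them.
\end{lem}
\begin{proof}
PMAS has $S=\|M\|^2=\eta$, which gives the first claim. If the erased bits are
uniformly random, then $\Pi$ is the PMAS array. Thus $\|\Pi\|^2=\eta$, and
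Lemma~\ref{lem:cs} gives the second claim.
\end{proof}

To bound $\eta$ we use Bernoulli's inequality: for $\beta>0$ and every integer
$n$,
\begin{equation}
\label{eq:bern}
\beta^n\ge1-(1-\beta)n,
\end{equation}
with equality for $n=0,1$. It holds because, outside the interval $(0,1)$, a
convex function lies above the line through its values at $0$ and $1$.

\begin{thm}
\label{thm:bec}
Let $r$ be an integer with $0\le r<m$ and $2^{-r-1}N\le k\le2^{-r}N$. Over the
BEC, the radius of PMAS is
\[
e^*=(r+2)N-2^{r+1}k,
\]
and no MAS has a larger radius. Any set of fewer than $e^*$ erasures is
certified strictly, and some set of $e^*$ erasures has $\eta=k$.
\end{thm}
\begin{proof}
Suppose that $e$ bits are erased. Summing (\ref{eq:bern}) with $\beta=1/2$ and
$n=i_j-r$ gives
\[
2^r\eta\ge N-\tfrac12(e-rN)=2^rk+\tfrac12(e^*-e).
\]
So $\eta\ge k$ for $e\le e^*$, and $\eta>k$ for $e<e^*$. The hypothesis on $k$
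says that $rN\le e^*\le(r+1)N$. We can therefore place $e^*$ erasures so that
every $i_j$ is $r$ or $r+1$. Then $\eta=k$, and any further erasure makes
$\eta<k$. Now apply Lemma~\ref{lem:pmas}.
\end{proof}

The cases $r=0,1$ are Theorem~1 of \cite{jn}: the radius is $2(N-K+1)$ for
$K\ge N/2+1$, and $3N-4(K-1)$ for $N/4+1\le K\le N/2+1$. The formula for general
$r$ appears in \cite{jn2}. The corollary in \cite{jn} also follows at once.

\begin{cor}
If $h>2(N-K+1)$ symbols contain erased bits, then no MAS certifies the erasures.
\end{cor}
\begin{proof}
We have $\eta\le N-h/2<k$.
\end{proof}

\section{Analysis of ASD over the BSC}
\label{sec:bsc}

Let $W$ be the MAS that gives multiplicity $1$ to each received symbol, $t$ to
each of its $m$ one-bit neighbors, and $0$ to all other candidates. The
multiplicity coefficient chosen in \cite{jn}, called $x_0$ there, is
\[
t=\frac{\sqrt\Delta-mk}{m^2k-mN}=\frac{N-k}{mk+\sqrt\Delta},
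\]
where $\Delta=m^2k^2+(N-k)(m^2k-mN)$. The second form also covers $mk=N$. We
need only that $t$ is positive and, by the quadratic formula, satisfies
\begin{equation}
\label{eq:t}
N(1+mt^2)=k(1+mt)^2 .
\end{equation}
The following is Theorem~2 of \cite{jn}, including the optimality of its MAS.
The additional hypothesis $d\le N$ made there holds automatically.

\begin{thm}
\label{thm:bsc}
Let $0<t\le1/2$ satisfy (\ref{eq:t}), and let $d=Nm/(m+1/t)$. Over the BSC:
\begin{itemize}
\item[(a)] $W$ certifies every pattern with $e\le d$ bit errors, strictly if
$e<d$.
\item[(b)] No MAS certifies all patterns with at most $\lfloor d\rfloor+1$ bit
errors.
\end{itemize}
\end{thm}
\begin{proof}
Put $A=1+mt$, so that $d=Nmt/A<N$. Equation (\ref{eq:t}) says that
$\|W\|^2=kA^2$. Hence the threshold in (\ref{eq:cond}) is
\begin{equation}
\label{eq:threshold}
\sqrt{k}\,\|W\|=kA=\frac{N(1+mt^2)}{A}=N-(1-t)d .
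\end{equation}
A symbol with $i$ bit errors contributes at least $1-(1-t)i$ to the score.
Indeed, this is its exact contribution for $i\le1$, and it is at most zero for
$i\ge2$ because $t\le1/2$. Summing over the symbols gives $S\ge N-(1-t)e$, which
proves (a).

For (b), let $e=\lfloor d\rfloor+1\le N$. With probability $d/e$, choose $e$
distinct symbols uniformly and flip one uniformly chosen bit in each. Otherwise
flip nothing. Each symbol is hit with probability $d/N=mt/A$, so $\Pi=W/A$ and
$\|\Pi\|^2=k$. By Lemma~\ref{lem:cs}, only a multiple of $W$ could certify every
outcome. But on the outcomes with $e$ errors, $W$ scores $N-(1-t)e$, which is
less than (\ref{eq:threshold}).
\end{proof}

For example, the $(255,55)$ code over $GF(2^8)$ has $t\approx0.18$ and radius
$150$. The bound $t\le1/2$ was used only for symbols with two or more errors.
For any root $0<t<1$ of (\ref{eq:t}), the same proof therefore gives the optimal
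radius $\lfloor d\rfloor$ of the auxiliary channel in \cite{jn}, which flips at
most one bit per symbol.

This completes the proof of the BSC theorem. The rest of this section extends it
to lower rates, with the truncated linear multiplicities of
\cite{kvadd,koetter}. For $0\le\theta\le1$, let
\begin{gather*}
w(x)=\max(0,\,1-\theta|x|),\\
A=\sum_xw(x),\qquad B=\sum_xw(x)^2 .
\end{gather*}
Assume that $N<2^mk$, which excludes only the case $K=2$, $N=2^m$. The ratio
$B/A^2$ is continuous in $\theta$, and equals $2^{-m}$ at $\theta=0$ and $1$ at
$\theta=1$. So some $\theta\in(0,1)$ satisfies
\begin{equation}
\label{eq:theta}
NB=kA^2 .
\end{equation}
For $\theta\ge1/2$, this is (\ref{eq:t}) with $t=1-\theta$.

To construct the random pattern, we must round the expected number of symbols of
each error weight without adding too many errors. We use one common random
shift, as in systematic sampling \cite{madow}.

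\begin{lem}
\label{lem:round}
Let $a_0,\dots,a_{L-1}\ge1$ and $a_L\ge0$ be real numbers with $\sum a_i=N$ and
$\sum ia_i=d$. There are random integers $n_0,\dots,n_L\ge0$ with $\E n_i=a_i$
that always satisfy $\sum n_i=N$ and $\sum in_i\le\lfloor d\rfloor+1$.
\end{lem}
\begin{proof}
For $-1\le i\le L+1$, put $T_i=\sum_{l>i}(l-i)a_l$. Then
$a_i=T_{i-1}-2T_i+T_{i+1}$ for $0\le i\le L$. With $U$ uniform on $[0,1)$, set
\[
F_i=\lfloor T_i+U\rfloor,\qquad n_i=F_{i-1}-2F_i+F_{i+1}.
\]
Since $\E F_i=T_i$, we have $\E n_i=a_i$. Also $T_{-1}=d+N$, $T_0=d$ and
$F_L=F_{L+1}=0$, so the sums telescope to $\sum n_i=F_{-1}-F_0=N$ and
$\sum in_i=F_0\le\lfloor d\rfloor+1$. Finally, $n_L=F_{L-1}\ge0$, and for $i<L$
the integer $n_i$ satisfies $n_i>a_i-2\ge-1$.
\end{proof}

\begin{thm}
\label{thm:all}
Suppose that $N<2^mk$, and let $\theta\in(0,1)$ satisfy (\ref{eq:theta}). Then
(a) and (b) of Theorem~\ref{thm:bsc} hold with $W_j=w$ for all $j$ and
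$d=(N-kA)/\theta$.
\end{thm}
\begin{proof}
The threshold is $\sqrt{k}\,\|W\|=kA=N-\theta d$. Summing
$w(x)\ge1-\theta|x|$ gives $S\ge N-\theta e$, which proves (a).

For (b), let $L$ be the largest integer with $L\le m$ and $\theta L<1$, and note
that $L\ge1$. Put
\[
a_i=\frac NA\binom mi(1-\theta i),\qquad 0\le i\le L .
\]
Then $\sum a_i=N$. Also $\sum ia_i=d$, because
\[
\theta\sum_i ia_i=\frac NA\sum_xw(x)\bigl(1-w(x)\bigr)=N-kA .
\]
Since $B\le A$, we have $N/A=kA/B\ge1$. For $i<L$ we also have
$\binom mi\ge i+1$, and $\theta(i+1)<1$ gives $1-\theta i\ge1/(i+1)$. Thus
$a_i\ge1$ for $i<L$.

Draw $n_0,\dots,n_L$ as in Lemma~\ref{lem:round}, and then draw $z$ uniformly
from the patterns with $n_i$ symbols of weight $i$ for each $i$. It has at most
$e=\lfloor d\rfloor+1$ bit errors. By symmetry $\Pi=W/A$, so $\|\Pi\|^2=k$. By
Lemma~\ref{lem:cs}, it remains only to show that $W$ fails on some pattern with
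$e$ errors. As $a_0>0$, we have $d<LN$ and so $e\le LN$. Place $e$ errors with
at most $L$ in each symbol. The score is then $N-\theta e$, which is below the
threshold.
\end{proof}

Part (a) of Theorem~\ref{thm:all}, and the optimality of the resulting tradeoff
between rate and relative radius, are instances of the additive cost theory (see
\cite[Theorem~2]{db}). Part (b) adds that no MAS gains even one bit from the
finite length. For example, the $(255,16)$ code over $GF(2^8)$ lies outside the
range of Theorem~\ref{thm:bsc}. It has $\theta\approx0.456$, and its optimal
radius is exactly $302$.

\section{Analysis of ASD of RS Coded Modulation over Erasure Channels}
\label{sec:modulation}

Let $u$ divide $m$, and let each RS symbol be sent as $m/u$ modulation symbols
of $u$ bits. An erasure event removes one modulation symbol. The following
statement contains Theorem~3 of \cite{jn}.

\begin{thm}
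\label{thm:mod}
Let $e^*=(N-K+1)/(1-2^{-u})$. PMAS certifies every set of $e\le e^*$ erasure
events, strictly if $e<e^*$. If $K/N\ge2^{-u}+1/N$ and $e^*<e\le Nm/u$, then
some set of $e$ events is certified by no MAS.
\end{thm}
\begin{proof}
Put $\beta=2^{-u}$, and let symbol $j$ contain $n_j$ events. By (\ref{eq:bern}),
\[
\eta=\sum_j\beta^{n_j}\ge N-(1-\beta)e=k+(1-\beta)(e^*-e),
\]
and Lemma~\ref{lem:pmas} gives the first claim. For the second, put the first
$\min(e,N)$ events in distinct RS symbols. If $e\le N$, the bound is an
equality, so $\eta<k$. If $e>N$, then $\eta<\beta N\le k$. In both cases
Lemma~\ref{lem:pmas} applies.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The infinite cost radii of \cite{jn} follow from a linear bound on the
contribution of each symbol to the score. Their optimality under the
Koetter-Vardy condition follows by averaging that condition over one random
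pattern. With one rounding step, the same argument determines the optimal BSC
radius in this model whenever $N<2^m(K-1)$.

\begin{thebibliography}{10}

\bibitem{gs}
V.~Guruswami and M.~Sudan, ``Improved decoding of Reed-Solomon and
algebraic-geometry codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~6,
pp.~1757--1767, 1999.

\bibitem{kv}
R.~Koetter and A.~Vardy, ``Algebraic soft-decision decoding of Reed-Solomon
codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~11, pp.~2809--2825, 2003.

\bibitem{jn}
J.~Jiang and K.~R. Narayanan, ``Performance analysis of algebraic soft decoding
of Reed-Solomon codes over binary symmetric and erasure channels,'' in
\emph{Proc. IEEE ISIT}, 2005, arXiv:cs/0506072.

\bibitem{jn2}
J.~Jiang and K.~R. Narayanan, ``Algebraic soft-decision decoding of Reed-Solomon
codes using bit-level soft information,'' \emph{IEEE Trans. Inf. Theory},
vol.~54, no.~9, 2008, arXiv:cs/0611090.

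\bibitem{justesen}
J.~Justesen, ``Soft-decision decoding of RS codes,'' in \emph{Proc. IEEE ISIT},
2005.

\bibitem{kvadd}
R.~Koetter and A.~Vardy, ``Decoding of Reed-Solomon codes for additive cost
functions,'' in \emph{Proc. IEEE ISIT}, 2002.

\bibitem{koetter}
R.~Koetter, ``On optimal weight assignments for multivariate interpolation
list-decoding,'' in \emph{Proc. IEEE Information Theory Workshop}, 2006.

\bibitem{db}
A.~Duggan and A.~Barg, ``Performance analysis of algebraic soft-decision
decoding of Reed-Solomon codes,'' 2007, arXiv:cs/0701018.

\bibitem{mp}
E.~Mook and C.~Peikert, ``Lattice (list) decoding near Minkowski's inequality,''
2020, arXiv:2010.04809.

\bibitem{madow}
W.~G. Madow, ``On the theory of systematic sampling, II,'' \emph{Ann. Math.
Statist.}, vol.~20, no.~3, pp.~333--354, 1949.

\end{thebibliography}

\end{document}
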